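# Variance–Expectation Ratios of Noise-Adding Network Systems: A Short Martingale Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nodes of a network system can hinder the inference of their topology by adding noises to their states. Li, Wang, He, Chen and Guan measure this effect by moment ratios built from the least-squares error. Their main result is that differenced noises of polynomially decaying variance make the state deviation vanish, while the ratio interval keeps a non-zero center and has a prescribed width. This paper gives a short proof. One identity splits the numerator of the ratio into a sum of squared noises and two martingales, whose variances are bounded by the denominator itself. If the underlying noises are independent in time, isotropic and of uniformly bounded kurtosis, this yields the width bound for every system matrix, with an explicit constant. If the matrix is row-stochastic with a spectral gap, we also obtain the limit of the center and the exact mean-square rate of the state deviation. The original proofs use both the kurtosis bound and the gap, and we show that neither can be omitted.

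**Index Terms**—Network systems, topology preservation, dependent noises, martingales, decaying rate.

## I. Introduction

A network system (NS) coordinates its nodes through local interactions, so its trajectory carries information about who interacts with whom. An outside observer can try to recover this topology by regressing each state on the previous one. A natural defense is to add noises that disturb the regression and leave the limiting state intact.

Independent and identically distributed noises are a poor defense, as the finite-sample theory of ordinary least squares (OLS) shows [2], [3]. Mo and Murray [4] used differences of decaying noises to hide initial states without losing exact consensus. Li *et al.* [1] studied differenced noises as a protection for the topology and introduced trace-based moment ratios to evaluate them. More recently, [5] replaced the noises by a feedback design.

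The main result of [1] is its Theorem 5, on the ratio under one-lag dependent noises, together with its Theorem 4, on the state deviation. The proof of the former stacks all noises into one vector and computes two block matrices that grow with the horizon. It then applies a variance formula for quadratic forms, a lemma exchanging trace and variance, and spectral estimates for the off-diagonal blocks. The proof of the latter uses Euler–Maclaurin summation and repeated integration by parts. We know of no other proofs. All numbering and comparisons refer to the arXiv version of [1].

This paper avoids those computations. The key observation is that the variance in the numerator only has to be compared with the denominator. Once the newest noise is separated from each state, the comparison follows from the orthogonality of martingale increments, and the topology plays no role in it. The contributions are as follows.

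- (*Main theorem*) For one-lag differences of independent isotropic noises with uniformly bounded kurtosis, we prove the width bound of [1, Theorem 5]. One argument covers every system matrix, horizon and polynomial decay exponent. Independence across nodes is not needed.
- (*Exact limits*) For a row-stochastic matrix with a spectral gap, dominated convergence gives the non-zero limit of the center and the exact rate in [1, Theorem 4].
- (*Companion results*) The same orthogonality gives the $O(1/T)$ bound of [1, Theorem 2] for independent noises and row-stochastic matrices. With the gap and the kurtosis bound, it also gives the multi-lag bounds of [1, Corollary 2].

The tools are classical. Comparing a martingale term with the energy of the regressors is central to the work of Lai and Wei [6]. Splitting a sample covariance into squared innovations and martingale terms is familiar from Phillips and Solo [7]. The orthogonality is used in [1] for independent noises, and the expansion (10) below also appears there. What we add is the identity (17), which handles dependent noises by the same computation as independent ones.

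Section II fixes the model and the target statement. Sections III and IV treat independent and dependent noises, and Section V concludes. The theorems are proved in the Appendix, without using any result of [1].

## II. Preliminaries and Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $u^i$ for the $i$-th entry of a vector $u$. The expectation $\mathbb E$ and the variance $\mathbb D$ act on matrices entrywise. For a random square matrix $M$, put

$$\operatorname{sd}(M)=\sqrt{\operatorname{tr}\mathbb D[M]}.$$

This is the $L^2$ norm of the centered diagonal of $M$, so it obeys the triangle inequality. The symbol $O(\cdot)$ refers to $T\to\infty$ with all other parameters fixed.

### B. System Model

The NS has $n$ nodes and a topology matrix $W\in\mathbb R^{n\times n}$. It evolves by

$$x_{t+1}=Wx_t+\xi_t. \tag{1}$$

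The added noise is either *independent*, $\xi_t=\theta_t$, or *one-lag dependent*,

$$\xi_t=\theta_t-\theta_{t-1}, \tag{2}$$

where $\theta_t=0$ for $t<0$. The deviation of $x_t$ from the noise-free state $x_t^*=W^tx_0$ solves (1) from the origin. Hence we take $x_0=0$, as [1] does for its metrics. Each result will list which of the following assumptions it needs.

**Assumption 1** (spectral gap). $W$ is non-negative and row-stochastic. Its eigenvalue $1$ is algebraically simple, and its other eigenvalues have modulus less than $1$.

**Assumption 2.** The vectors $\theta_0,\theta_1,\dots$ are independent, with zero means, finite fourth moments and covariances $\sigma_t^2I$. Here $\sigma_t^2=\sigma_0^2(t+1)^{-\alpha}$, with $\sigma_0>0$ and $\alpha\ge0$.

**Assumption 3** (bounded kurtosis). There is a constant $\kappa$ such that $\mathbb E[(\theta_t^i)^4]\le\kappa\sigma_t^4$ for all $i$ and $t$.

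These are the conditions under which the proofs of [1] operate. The gap is its property (5), presented there as a consequence of having a spanning tree. Assumption 3 is invoked with $\kappa=16$ in its Appendix G. Neither follows from the displayed assumptions of [1], and Remarks 2 and 3 show that the result fails if either is omitted.

### C. Topology Inference and Preservation Metrics

For $T\ge2$, let $X=[x_0,\dots,x_{T-1}]$ and $\Xi=[\xi_0,\dots,\xi_{T-1}]$. When $XX^{\mathsf T}$ is invertible, the OLS estimate of $W$ has error $\Xi X^{\mathsf T}(XX^{\mathsf T})^{-1}$. The metrics of [1] compare moments of the two factors. Define

$$e_t=\mathbb E\|x_t\|^2,\qquad S_T=\operatorname{tr}\mathbb E[XX^{\mathsf T}]=\sum_{t=1}^{T-1}e_t .$$

For independent noises, the metric is the number

$$R_\theta(T)=\operatorname{sd}(\Xi X^{\mathsf T})/S_T. \tag{3}$$

For dependent noises, it is the interval $R_\xi(T)=b_T\pm c_\sigma w_T$, where $c_\sigma>1$ is fixed and

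$$b_T=\frac{\operatorname{tr}\mathbb E[\Xi X^{\mathsf T}]}{S_T},\qquad w_T=\frac{\operatorname{sd}(\Xi X^{\mathsf T})}{S_T}. \tag{4}$$

### D. Problem of Interest

The three rates in [1, Theorem 5] are the three cases of

$$r_\alpha(T)=\Big(2^\alpha\int_1^Ty^{-\alpha}\,dy\Big)^{-1/2}=
\begin{cases}
O\big(1/\sqrt{T^{1-\alpha}}\big),&\alpha<1,\\[2pt]
O\big(1/\sqrt{\log T}\big),&\alpha=1,\\[2pt]
\sqrt{\dfrac{\alpha-1}{2^\alpha(1-T^{1-\alpha})}},&\alpha>1.
\end{cases} \tag{5}$$

Our goal is to prove that, under (2) and Assumptions 1–3, the mean-square state deviation tends to zero for $\alpha>0$, and

$$b_T=O(1),\qquad w_T=O(r_\alpha(T)). \tag{6}$$

We also require $b_T$ to stay away from zero, since this is what gives (6) its meaning for preservation.

Two facts about the sums $h_t=\sum_{m<t}\sigma_m^2$ will suffice:

$$h_t\ge\frac{t}{T-1}\,h_{T-1}\quad(0\le t\le T-1),\qquad \frac{\sigma_1}{\sqrt{h_{T-1}}}\le r_\alpha(T). \tag{7}$$

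The first holds because the running averages of a non-increasing sequence are non-increasing. The second follows from $h_{T-1}\ge\sigma_0^2\int_1^Ty^{-\alpha}dy$ and $\sigma_1^2=2^{-\alpha}\sigma_0^2$.

## III. Topology Preservation by Independent Noises

This section records the only probabilistic lemma we need and applies it to $R_\theta(T)$.

**Lemma 1.** *Let Assumption 2 hold. Let each $u_t\in\mathbb R^n$ be a square-integrable function of $\theta_0,\dots,\theta_{t-1}$. Then every finite sum $M=\sum_t\theta_tu_t^{\mathsf T}$ satisfies*

$$\mathbb E[M]=0,\qquad \operatorname{sd}(M)^2=\sum_t\sigma_t^2\,\mathbb E\|u_t\|^2. \tag{8}$$

*Proof.* The vector $\theta_t$ has zero mean and is independent of $(\theta_0,\dots,\theta_{t-1})$, which determines $u_t$ and all earlier summands. Hence each summand has zero mean. For fixed $i$, the variables $\theta_t^iu_t^i$ are therefore uncorrelated, with variances $\sigma_t^2\mathbb E[(u_t^i)^2]$. Sum over $t$ and $i$. ∎

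**Theorem 1.** *Let $\xi_t=\theta_t$, let Assumption 2 hold, and let $W$ be non-negative and row-stochastic. Then $R_\theta(T)\le2\sqrt n/T$ for all $T\ge2$. If $\alpha>1$, then also*

$$R_\theta(T)\le\frac{2\sqrt n}{T}\sqrt{\frac{\alpha+1}{(\alpha-1)2^\alpha}}. \tag{9}$$

*Proof.* See Appendix A. ∎

For fixed $\alpha$, each case of [1, Theorem 2] amounts to $R_\theta(T)=O(1/T)$, so Theorem 1 contains all three. For $\alpha\ge2$, (9) also gives the factor $\sqrt{(\alpha-1)/2^\alpha}$ displayed there, with a constant independent of $\alpha$.

**Remark 1.** The exponent $\alpha^*=1+1/\log2$ in [1, Theorem 3] maximizes that displayed factor. We do not claim that it is optimal for $R_\theta$ itself, and in general it is not. Let $n=2$ and let every entry of $W$ be $1/2$, so that $e_t=h_t+\sigma_{t-1}^2\le2h_t$. For $\alpha=0$, Lemma 1 gives $TR_\theta(T)\to\sqrt2$. For $\alpha>1$, we have $S_T/T\to h_\infty$ and $\sum_t\sigma_t^2e_t\le2\sum_{m<t}\sigma_m^2\sigma_t^2\le h_\infty^2$. Hence $\limsup TR_\theta(T)\le1$.

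## IV. Topology Preservation by Dependent Noises

This section treats the state deviation first and the ratio interval second.

### A. State Deviation Analysis

Solving (1)–(2) and collecting the coefficient of each noise gives

$$x_t=\sum_{k=0}^{t-1}G_k\theta_{t-1-k},\qquad G_0=I,\quad G_k=W^k-W^{k-1}\ \ (k\ge1). \tag{10}$$

Put $g_k=\|G_k\|_F^2$ and $L=\sum_{k\ge0}g_k$, and note that $g_0=n$. Under Assumption 2, for every $W$,

$$e_t=\sum_{k=0}^{t-1}g_k\,\sigma_{t-1-k}^2. \tag{11}$$

**Theorem 2.** *Consider (1)–(2) under Assumptions 1 and 2. Then $L<\infty$ and*

$$\lim_{t\to\infty}t^\alpha\,\mathbb E\|x_t-x_t^*\|^2=\sigma_0^2L. \tag{12}$$

*Proof.* See Appendix B. ∎

Thus the deviation vanishes in mean square for every $\alpha>0$, and it does so faster for larger $\alpha$. These are the two assertions of [1, Theorem 4].

### B. Topology Preservation Analysis

The fourth moments of the noises enter our bounds only through

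$$V_T=\sum_{t=0}^{T-2}\sum_{i=1}^n\mathbb D[(\theta_t^i)^2].$$

**Theorem 3** (main theorem). *Consider (1)–(2) under Assumption 2, and let $T\ge2$.*

*(a) For every real matrix $W$, we have $-1\le b_T<0$ and*

$$\Big|w_T-\frac{\sqrt{V_T}}{S_T}\Big|\le\frac{2}{\sqrt n}\,r_\alpha(T). \tag{13}$$

*(b) If Assumption 3 holds, then for every real matrix $W$,*

$$w_T\le\frac{2+\sqrt{2^\alpha(\kappa-1)}}{\sqrt n}\,r_\alpha(T). \tag{14}$$

*(c) If Assumption 1 holds, then*

$$b_T\le-\frac nL<0,\qquad \lim_{T\to\infty}b_T=-\frac nL. \tag{15}$$

*Proof.* See Appendix C. ∎

Parts (a) and (b) give (6), which is [1, Theorem 5] in all three regimes. Part (c) keeps the center away from zero and shows that its limit does not depend on $\alpha$. The next two remarks concern the hypotheses and are not used in the proofs.

**Remark 2.** A spanning tree cannot replace the spectral gap. The matrix $W=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ is row-stochastic and its graph is strongly connected, but $g_k=4$ for all $k\ge1$. By (11), $e_t\ge4\sigma_0^2$ for $t\ge2$, so the deviation does not vanish. Moreover $e_t\ge2h_t$, so $S_T\ge Th_{T-1}$ by (7). Since $b_T=-nh_{T-1}/S_T$ by Appendix C, the center tends to zero.

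**Remark 3.** Finite fourth moments cannot replace Assumption 3. Let the $\theta_t^i$ be independent, equal to $\pm2^t\sigma_t$ with probability $4^{-t}/2$ each, and zero otherwise. Assumption 2 holds, and $V_T$ grows exponentially. Under Assumption 1 we have $S_T\le L\sigma_0^2T$, so (13) gives $w_T\to\infty$.

Inequality (13) also shows that the constant in (6) must be allowed to depend on $\alpha$. Under Assumption 1, Gaussian noises give $\sqrt{V_T}/S_T\ge\sqrt{2n}\,\sigma_0^2/(Lh_{T-1})$. For fixed $T$ and $\alpha\to\infty$, this lower bound tends to $\sqrt{2n}/L$, whereas $r_\alpha(T)\to0$.

Finally, the upper bounds extend to longer time dependence.

**Corollary 1.** *Let Assumptions 1–3 hold, and let $\xi_t=\sum_{\ell=0}^qp_\ell\theta_{t-\ell}$, where the $p_\ell$ sum to zero and are not all zero. Put $G_k=\sum_{\ell\le\min(k,q)}p_\ell W^{k-\ell}$ and $L=\sum_k\|G_k\|_F^2$. Then $0<L<\infty$, and (6) and (12) hold.*

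*Proof.* See Appendix D. ∎

In this generality the center can vanish. For $\xi_t=\theta_t-\theta_{t-2}$ it is a multiple of $\operatorname{tr}W$, which is zero when there are no self-loops.

## V. Conclusions

This paper gave a short proof of the main result of [1], under the spectral gap and the kurtosis bound that the original proofs also use. The width of the ratio interval follows from one identity and the triangle inequality, for any system matrix. The gap enters only through the geometric decay of $W^k-W^{k-1}$, which controls the state deviation and the center.

Like the theorems of [1], these results concern the moment ratios (3) and (4). They give no guarantee against other estimators, and [5] points out that noise-adding designs may still permit identification from long observations.

## Appendix

### A. Proof of Theorem 1

Each row of $W^k$ is a probability vector, so its squared norm lies in $[1/n,1]$. Hence $1\le\|W^k\|_F^2\le n$, and $e_t=\sum_{m<t}\|W^{t-1-m}\|_F^2\sigma_m^2$ lies in $[h_t,nh_t]$. By Lemma 1 and (7),

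$$\operatorname{sd}(\Xi X^{\mathsf T})^2=\sum_{t=1}^{T-1}\sigma_t^2e_t\le nh_{T-1}\sum_{t=1}^{T-1}\sigma_t^2,\qquad S_T\ge\sum_{t=1}^{T-1}h_t\ge\frac T2\,h_{T-1}.$$

Therefore $R_\theta(T)\le2\sqrt{n\beta}/T$, where $\beta=\sum_{t=1}^{T-1}\sigma_t^2/h_{T-1}$. The variances are non-increasing, so $\beta\le1$. If $\alpha>1$, then $h_{T-1}\ge\sigma_0^2$ gives

$$\beta\le2^{-\alpha}+\int_2^\infty y^{-\alpha}\,dy=\frac{\alpha+1}{(\alpha-1)2^\alpha}.\qquad∎$$

### B. Proof of Theorem 2

The range $U$ of $W-I$ is a $W$-invariant subspace of dimension $n-1$, and $W$ acts as the identity on $\mathbb R^n/U$. Hence the eigenvalues of $W|_U$ are the $n-1$ eigenvalues of modulus less than $1$. The powers of a matrix with spectral radius less than $1$ decay geometrically [8, Sec. 5.6]. So $G_k=W^{k-1}(W-I)$ decays geometrically, and $\sum_k(k+1)^\alpha g_k<\infty$.

By (11),

$$t^\alpha e_t=\sigma_0^2\sum_{k=0}^{t-1}g_k\Big(1+\frac{k}{t-k}\Big)^\alpha .$$

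The $k$-th term of the sum is at most $(k+1)^\alpha g_k$ and tends to $g_k$ as $t\to\infty$. Dominated convergence gives (12). ∎

### C. Proof of Theorem 3

Write $h=h_{T-1}$.

- *Part 1: The denominator.*

Summing (11) over $t$ gives

$$S_T=\sum_{k=0}^{T-2}g_k\,h_{T-1-k}\ \ge\ g_0h=nh. \tag{16}$$

By (7), it follows that $\sigma_1/\sqrt{S_T}\le r_\alpha(T)/\sqrt n$.

- *Part 2: The numerator.*

Write $x_{t+1}=\theta_t+y_t$, where $y_t=Wx_t-\theta_{t-1}$. Both $x_t$ and $y_t$ are functions of $\theta_0,\dots,\theta_{t-1}$, and $x_0=y_0=0$. Since $\theta_t$ is centered and independent of $y_t$, we have $\mathbb E\|y_t\|^2\le e_{t+1}$. By (2),

$$
\begin{aligned}
\Xi X^{\mathsf T}&=\sum_{t=0}^{T-1}\theta_tx_t^{\mathsf T}-\sum_{t=0}^{T-2}\theta_tx_{t+1}^{\mathsf T}\\
&=\sum_{t=1}^{T-1}\theta_tx_t^{\mathsf T}-\sum_{t=1}^{T-2}\theta_ty_t^{\mathsf T}-\sum_{t=0}^{T-2}\theta_t\theta_t^{\mathsf T}.
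\end{aligned}\tag{17}
$$

Consider the last line. By Lemma 1 and $\sigma_t\le\sigma_1$ for $t\ge1$, each of its first two sums has zero mean and $\operatorname{sd}\le\sigma_1\sqrt{S_T}$. The third sum has mean $hI$, and its terms are independent, so its $\operatorname{sd}$ equals $\sqrt{V_T}$. Taking means and applying the triangle inequality, we obtain

$$b_T=-\frac{nh}{S_T},\qquad \Big|w_T-\frac{\sqrt{V_T}}{S_T}\Big|\le\frac{2\sigma_1}{\sqrt{S_T}}. \tag{18}$$

- *Part 3: The three claims.*

Claim (a) follows from (18) and Part 1.

Under Assumption 3, we have $V_T\le(\kappa-1)\sigma_0^2\,nh\le2^\alpha(\kappa-1)\sigma_1^2S_T$. Inserting this in (18) and using Part 1 gives (b).

Under Assumption 1, we have $L<\infty$ by Theorem 2. By (7), the ratio $h_{T-1-k}/h$ lies between $1-k/(T-1)$ and $1$. Hence (16) gives $S_T/h\le L$, and dominated convergence gives $S_T/h\to L$. With (18), this proves (c). ∎

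### D. Proof of Corollary 1

The expansions (10) and (11) hold with the new $G_k$ and $g_k=\|G_k\|_F^2$. For $k\ge q$, we have $G_k=\sum_\ell p_\ell(W^{k-\ell}-W^k)$. This is a fixed combination of differences of consecutive powers, so it decays geometrically. If $p_j$ is the first non-zero coefficient, then $G_j=p_jI$, so $L>0$. The dominated convergence steps of Appendices B and C now give (12) and $S_T/h\to L$, where $h=h_{T-1}$.

For the numerator, write

$$\Xi X^{\mathsf T}=\sum_{\ell=0}^q\sum_{k=0}^{T-2}p_\ell Z_{\ell k},\qquad Z_{\ell k}=\sum_{t=\max(\ell,k+1)}^{T-1}\theta_{t-\ell}\,(G_k\theta_{t-1-k})^{\mathsf T}.$$

If $\ell=k+1$, the summands of $Z_{\ell k}$ are independent, and $|\operatorname{tr}\mathbb E[Z_{\ell k}]|\le|\operatorname{tr}G_k|\,h$. Otherwise, each summand is linear in its newest noise, which occurs in no earlier summand. The summands then have zero mean and are uncorrelated. Thus $\operatorname{tr}\mathbb E[\Xi X^{\mathsf T}]=O(h)$, and in both cases the variances add.

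Assumption 3 gives $\mathbb E\|\theta_m\|^4\le n^2\kappa\sigma_m^4$. By the Cauchy–Schwarz inequality,

$$\operatorname{sd}(Z_{\ell k})^2\le g_k\sum_t\mathbb E\big[\|\theta_{t-\ell}\|^2\|\theta_{t-1-k}\|^2\big]\le g_k\,n^2\kappa\,\sigma_0^2\,h.$$

Since $\sum_k\sqrt{g_k}<\infty$, the triangle inequality gives $\operatorname{sd}(\Xi X^{\mathsf T})=O(\sqrt h)$. Dividing by $S_T$ and using (7) proves (6). ∎
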